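# Uncertainty Propagation with Polylogarithmically Tight Guarantees in Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the pushforwards of the distributions in a $\rho$-Wasserstein ball can lie from a given discrete distribution with $N\ge2$ atoms. Figueiredo, Adams, Mohajerin Esfahani and Laurenti bound this radius by pushing a coupling of the inputs through the function. We show that for $\rho>1$ their bound can exceed the radius by a factor of order $N^{1-1/\rho}$, even for a scalar Lipschitz function and optimal coefficients. We then prove a more general bound, in which displaced mass is relayed through intermediate atoms. For every measurable function, every $\rho\ge1$ and every ball of positive radius, suitable relays give a bound within a factor $C_\rho(\log N)^{4-1/\rho}$ of the exact radius, where $C_\rho$ depends only on $\rho$.

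The relays are found by one linear program of polynomial size. Computing the bound requires three inputs: a discretization of the ball's center with error at most the ball's radius, the distances from its points to the preimages of the Voronoi cells of the atoms, and a near-optimal linearization of the distance to the nearest atom. Finally, the radius is NP-hard to approximate within some constant factor when the output dimension is unrestricted, and a power of $\log N$ cannot be removed from our guarantee.

## 1. Introduction

A stochastic model learned from data usually comes with a set of plausible distributions, often a Wasserstein ball. To predict or plan with such a model, one has to push this set through non-linear dynamics and enclose the result in a new ball. The new radius determines which safety statements can be certified, and any excess in it is carried into the next time step.

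Figueiredo et al. [7] gave a general method for this task. They center the new ball at the pushforward of an $N$-point quantization of the nominal distribution. Their main theorem bounds the radius through a linearization of the function around each of the $N$ points. It provides no lower bound, so a large value may reflect either real uncertainty or a weakness of the method. This raises the question we address: can one certify a radius that is provably close to the smallest valid one, whatever the function?

Better linearization coefficients do not suffice. If a perturbation sends a mass $m$ across an output distance $D$, the bound of [7] charges $mD^\rho$. When the output distribution has atoms along the way, each of them can receive the mass $m$ and pass the same amount to the next. With $n$ equal hops the cost falls to $mD^\rho/n^{\rho-1}$. We call the intermediate atoms *relays*. The difficulty is that an atom can relay only an amount comparable to its own weight, and we do not know which perturbation in the ball will occur.

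We show that the relays can be fixed in advance, for all perturbations at once, at a polylogarithmic loss. Our contributions are the following.

- **Uncertainty propagation with relays:** an upper bound on the propagated radius (Theorem 5.1). The main theorem of [7] is its special case without relays.
- **Tightness:** for every measurable function and every ball of positive radius, a suitable relay bound is within a factor $C_\rho(\log N)^{4-1/\rho}$ of the exact radius (Theorem 5.2). The bound of [7] can lose a factor $N^{1-1/\rho}/(36\rho)$ (Proposition 5.3).
- **Algorithm and limits:** given a fine enough discretization of the input and two kinds of geometric data on the function, one linear program attains this guarantee (Theorem 6.1). In unrestricted output dimension, approximation within some constant factor is NP-hard, and relay bounds can lose a power of $\log N$ (Proposition 5.4).

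Sections 2–4 give the background and state the problem. Section 5 contains the bounds, Section 6 the algorithm, and Section 7 the application to dynamical systems. The proofs are in Appendix A.

## 2. Related Works

Aolaritei et al. [2] describe pushforwards of optimal transport ambiguity sets, with tractable results mainly for linear maps. Ernst et al. [6] treat locally Lipschitz maps at the price of changing the order of the distance. The closest work to ours is [7], which builds on duality for distributionally robust optimization [9, 19]. Its bound is extended to additive noise in [1], and its Lipschitz specialization is used for motion planning in [8]. Related error bounds appear in predictive control [21], and Baheri [3] sharpens Wasserstein contraction estimates for flows by averaging the local contraction rate. We know of no earlier propagation bound with a multiplicative tightness guarantee for general non-linear functions.

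It is well known that a background measure makes transport cheaper. This underlies the comparison of Wasserstein distances with negative Sobolev norms [15, 20]. Our Lemma A.1 is a finite-step form of Peyre's argument [20], and a quadratic version is used by Goldman, Huesmann and Otto [11]. We do not claim it as new.

The tightness proof draws on oblivious routing. Its separation argument follows Räcke [22], and routing through a hierarchy of random centers is in the spirit of [12]. Ghaffari, Haeupler and Zuzic [10] showed how to control path length and congestion together; see [23] for recent improvements. These theorems compare against multicommodity routings with edge capacities. Our capacities lie on nodes, and our benchmark is a Wasserstein distance, in which opposite displacements cancel. We therefore prove the routing statement we need directly. In doing so we use Bourgain's embedding [4] as in the flow-cut theorem of [16], and a thresholding step related to those in robust covering problems [5, 13].

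## 3. Preliminaries

### 3.1. Notation

We write $[N]=\{1,\dots,N\}$ and $a_+=\max(a,0)$. Throughout, $\rho\ge1$, the set $\mathcal X\subseteq\mathbb R^d$ is Borel, and $f:\mathcal X\to\mathbb R^q$ is Borel measurable. The norms on $\mathbb R^d$ and $\mathbb R^q$ are arbitrary unless specified. The pushforward of $\mathbb P$ is $f\#\mathbb P$, and $\mathcal P_\rho(\mathcal X)$ denotes the distributions with finite $\rho$-th moment. Constants written $C_\rho$ depend only on $\rho$ and may change between occurrences.

### 3.2. Wasserstein distance

For finite measures $\mu,\nu$ of equal mass, $\mathbb W_\rho(\mu,\nu)^\rho$ is the least value of $\int\|x-y\|^\rho\,d\gamma$ over their couplings $\gamma$. Besides the triangle inequality, we use
$$
\mathbb W_\rho(s\mu,s\nu)=s^{1/\rho}\,\mathbb W_\rho(\mu,\nu),\qquad 
\mathbb W_\rho(\mu+\sigma,\nu+\sigma)\le \mathbb W_\rho(\mu,\nu) \tag{1}
$$
for $s\ge0$ and finite measures $\sigma$. The ambiguity set of radius $\theta$ around $\mathbb P\in\mathcal P_\rho(\mathcal X)$ is $\mathbb B_\theta(\mathbb P)=\{\mathbb Q\in\mathcal P_\rho(\mathcal X):\mathbb W_\rho(\mathbb P,\mathbb Q)\le\theta\}$.

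### 3.3. Quantization of probability distributions

A partition $\{\mathcal R_k\}_{k\in[N]}$ of $\mathcal X$ and locations $c_k\in\mathcal X$ define the map $\Delta$ that sends $\mathcal R_k$ to $c_k$. With $\pi_k=\mathbb P(\mathcal R_k)$, we have $\Delta\#\mathbb P=\sum_k\pi_k\delta_{c_k}$ and
$$
\mathbb W_\rho(\mathbb P,\Delta\#\mathbb P)\le\theta_d:=\Big(\sum_k\int_{\mathcal R_k}\|x-c_k\|^\rho\,d\mathbb P(x)\Big)^{1/\rho}.
$$

## 4. Problem Formulation

Fix $\mathbb P\in\mathcal P_\rho(\mathcal X)$ and a discrete distribution $\mathbb D=\sum_{k=1}^N\pi_k\delta_{y_k}$ on $\mathbb R^q$, with $N\ge2$ and all $\pi_k>0$. The points $y_k$ need not be distinct. The smallest ball around $\mathbb D$ that contains all the pushforwards has radius
$$
\operatorname{rad}(\theta):=\sup_{\mathbb Q\in\mathbb B_\theta(\mathbb P)}\mathbb W_\rho(f\#\mathbb Q,\mathbb D).
$$
The setting of [7] is $\mathbb D=f\#\Delta\#\mathbb P$, so that $y_k=f(c_k)$. Its main result [7, Theorem 5.1] assumes coefficients $\alpha_k,\beta_k\ge0$ with $\|f(x)-f(c_k)\|^\rho\le\alpha_k\|x-c_k\|^\rho+\beta_k$ on $\mathcal X$. It concludes that
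$$
\operatorname{rad}(\theta)\le\Big(\max_k\alpha_k\,(\theta+\theta_d)^\rho+\sum_k\pi_k\beta_k\Big)^{1/\rho}. \tag{2}
$$
We call (2) the *direct bound*.

**Problem 1.** For $\theta>0$, find a bound $\mathcal W\ge\operatorname{rad}(\theta)$ that exceeds $\operatorname{rad}(\theta)$ by at most a small factor, uniformly in $f$, $\mathbb P$, $\theta$ and the dimensions.

**Approach.** The direct bound linearizes one quantity, the transport cost. We linearize $N+1$ quantities: the cost of a chain of relays, and the load it places on each atom. We then optimize the chains and the coefficients together.

## 5. Error Bounds in Wasserstein Distance

We allow the input to be discretized more finely than the output. This will let us treat radii smaller than $\theta_d$.

**Definition 1 (Anchors).** *Anchors* are triples $(x_i,k_i,p_i)\in\mathcal X\times[N]\times(0,1]$, $i\in[M]$, with $\sum_{i:k_i=k}p_i=\pi_k$ for every $k$. They come with a number $\hat\theta\ge\mathbb W_\rho(\mathbb P,\hat{\mathbb P})$, where $\hat{\mathbb P}=\sum_ip_i\delta_{x_i}$. They are *$\theta$-adapted* if
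$$
\hat\theta\le\theta\qquad\text{and}\qquad\sum_ip_i\|f(x_i)-y_{k_i}\|^\rho=\mathbb W_\rho(f\#\hat{\mathbb P},\mathbb D)^\rho .
$$

When $\mathbb D=f\#\Delta\#\mathbb P$, the *default anchors* are $(c_k,k,\pi_k)$ with $\hat\theta=\theta_d$. They are $\theta$-adapted whenever $\theta_d\le\theta$.

Adapted anchors exist for every $\mathbb D$ and every $\theta>0$. To construct them, take a finitely supported $\hat{\mathbb P}\in\mathbb B_\theta(\mathbb P)$ and split its atoms according to an optimal coupling of $f\#\hat{\mathbb P}$ and $\mathbb D$.

**Definition 2 (Relay policy).** A *relay policy* assigns to each $i\in[M]$ and $x\in\mathcal X$, measurably in $x$, a random finite list $(u_1,\dots,u_n)$ of indices in $[N]$. The list may be empty. With $u_0=k_i$, its *cost* and its *load* on $v\in[N]$ are
$$
g_{i,0}(x)=\mathbb E\Big[\sum_{s=1}^n\|y_{u_s}-y_{u_{s-1}}\|^\rho+\|f(x)-y_{u_n}\|^\rho\Big],\qquad
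g_{i,v}(x)=\mathbb E\,\big|\{s\ge1:u_s=v\}\big| .
$$

**Theorem 5.1 (Uncertainty propagation with relays).** *Fix $\theta\ge0$, anchors and a relay policy, and put $r=\theta+\hat\theta$. Let $\alpha_v,\beta_{i,v}\ge0$ satisfy*
$$
g_{i,v}(x)\le\alpha_v\|x-x_i\|^\rho+\beta_{i,v}\qquad\text{for all }x\in\mathcal X,\ i\in[M],\ v\in\{0,\dots,N\}. \tag{3}
$$
*Set $S_v=\alpha_vr^\rho+\sum_ip_i\beta_{i,v}$ and $K=\max_{v\in[N]}S_v/\pi_v$. Then*
$$
\operatorname{rad}(\theta)\le\mathcal W:=\frac{S_0^{1/\rho}}{(1+K)^{1/\rho}-K^{1/\rho}}. \tag{4}
$$

The proof is in Appendix A.1. With default anchors and empty lists we can take $K=0$, and (4) becomes (2). The best relay bound is therefore never worse than the direct bound. Our main result is that it is also never far from the exact radius.

**Theorem 5.2 (Tightness of relay bounds).** *Let $\theta>0$ and $\operatorname{rad}(\theta)<\infty$. For any $\theta$-adapted anchors, there are a relay policy and coefficients satisfying (3) such that*
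$$
\operatorname{rad}(\theta)\ \le\ \mathcal W\ \le\ C_\rho\,(\log N)^{4-1/\rho}\,\operatorname{rad}(\theta).
$$

This follows from Theorem 6.1 below. The factor does not depend on $f$, $\mathbb P$, $\theta$, the dimensions, the norms, the weights $\pi_k$ or the number of anchors. No continuity of $f$ is assumed.

**Remark 1 (The case $\rho=1$).** For $\rho=1$, the triangle inequality shows that relays never lower the cost. Theorem 5.2 then says that the direct bound, with its best coefficients, is polylogarithmically tight whenever $\theta>0$ and $\theta\ge\theta_d$. We show next that this fails for every $\rho>1$.

### 5.1. Conservatism without relays

**Proposition 5.3 (Phase wrapping).** *Let $N$ be even. Divide $\mathcal X=[-\frac12,\frac12)$ into $N$ equal intervals with midpoints $c_k$, and let $\mathbb P$ give mass $1/N$ to each. Let $f:\mathcal X\to[0,1)$ satisfy $f(x)=x\bmod1$ for $|x|\ge\frac1{2N}$, and let $\mathbb D=f\#\Delta\#\mathbb P$. Suppose that $\varepsilon:=(\theta+\theta_d)^{\rho/(\rho+1)}$ lies in $[\frac1N,\frac12]$. Then:*

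*i) the direct bound is at least $\varepsilon^{1/\rho}/4$ for all admissible coefficients;*

*ii) a relay bound with default anchors is at most $9\rho\,\varepsilon$.*

**Example 1 (A polynomial gap).** Let $\mathbb P$ be uniform on the midpoints and let $\theta=N^{-1-1/\rho}$. Interpolate $f$ linearly on $[-\frac1{2N},\frac1{2N}]$, so that it is Lipschitz. Then $\varepsilon=1/N$, and the direct bound exceeds $\operatorname{rad}(\theta)$ by a factor of at least $N^{1-1/\rho}/(36\rho)$.

**Example 2 (A wrong exponent).** Let $\mathbb P$ be uniform on $\mathcal X$ and let $f(x)=x\bmod 1$, as when an angle is wrapped. Take $\theta\le1/8$ and any even $N\ge1/\theta$. The direct bound has order at least $\theta^{1/(\rho+1)}$, however large $N$ is.

The relay bound has order $\theta^{\rho/(\rho+1)}$, which is the true order. Indeed, moving the mass of $[-\theta^{\rho/(\rho+1)},0)$ to $0$ stays inside the ball and shifts the output mean by at least $\theta^{\rho/(\rho+1)}/2$. For $\rho=2$, relays thus improve $\theta^{1/3}$ to $\theta^{2/3}$.

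### 5.2. Limits on tightness

**Proposition 5.4 (Unavoidable losses).** *Fix $\rho\ge1$ and equip $\mathbb R^q$ with the $L_\rho$-norm.*

*i) If $q$ is part of the input, approximating $\operatorname{rad}(\theta)$ within any constant factor smaller than $(17/16)^{1/\rho}$ is NP-hard. This holds even for a finite set $\mathcal X\subset\mathbb R$ with $f$ given as a table.*

*ii) For every $N=2^q$, there is an instance with $\theta=1$ and $\theta_d=0$ on which every relay bound with default anchors satisfies $\mathcal W\ge(\log_2N)^{1/(2\rho)}\operatorname{rad}(\theta)>0$.*

The two propositions are proved in Appendices A.4 and A.5.

## 6. Selecting relay policies

Fix anchors and put $r=\theta+\hat\theta$. Let $\mathcal V_j$ be the set of $x\in\mathcal X$ for which $j$ is the smallest index minimizing $\|f(x)-y_j\|$, and let $J=\{j:\mathcal V_j\ne\emptyset\}$. Define
$$
a_{ij}=\inf_{x\in\mathcal V_j}\|x-x_i\|^\rho\quad(i\in[M],\ j\in J),\qquad e(x)=\min_j\|f(x)-y_j\|^\rho .
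$$

We search among policies that depend on $x$ only through its cell, and we represent them by flows. For each pair $(i,j)$, form a network with a start node at $y_{k_i}$, an end node at $y_j$, and a relay node at $y_v$ for each $v\in[N]$. There is an arc from each node other than the end to each node other than the start, loops included. Its length is the $\rho$-th power of the distance between the two positions.

For a unit flow $F^{ij}$ from start to end, let $F^{ij}_0$ be its total length and $F^{ij}_v$ its inflow at relay $v$. Consider the following linear program over these flows and over $\alpha_v,\beta_{i,v}\ge0$:
$$
\begin{aligned}
S^\star=\min\quad&\alpha_0r^\rho+\textstyle\sum_ip_i\beta_{i,0}\\
\text{s.t.}\quad&F^{ij}_v\le\alpha_va_{ij}+\beta_{i,v}&&(i\in[M],\ j\in J,\ 0\le v\le N),\\
&\alpha_vr^\rho+\textstyle\sum_ip_i\beta_{i,v}\le\pi_v&&(v\in[N]).
\end{aligned}\tag{5}
$$
It has $O(MN^3)$ variables and constraints. It is feasible, because each flow may use the arc from start to end.

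**Algorithm 1 (Compute a relay bound).**

1. Compute the numbers $a_{ij}$.
2. Find $\alpha',\beta'_i\ge0$ with $e(x)\le\alpha'\|x-x_i\|^\rho+\beta'_i$ for all $x$ and $i$, such that $S'=\alpha'r^\rho+\sum_ip_i\beta'_i$ is at most twice its infimum.
3. Solve (5).
4. Return $\overline{\mathcal W}=\big(2^{\rho-1}(S^\star+S')\big)^{1/\rho}\big/\big(2^{1/\rho}-1\big)$.

**Theorem 6.1 (Guarantee for Algorithm 1).** *Under the assumptions of Theorem 5.2, the solutions of Steps 2 and 3 define a relay policy and coefficients whose bound $\mathcal W$ satisfies*
$$
\operatorname{rad}(\theta)\le\mathcal W\le\overline{\mathcal W}\le C_\rho(\log N)^{4-1/\rho}\operatorname{rad}(\theta).
$$

The proof occupies Appendices A.2 and A.3. In practice one should report the smaller of $\overline{\mathcal W}$ and the direct bound.

**Remark 2 (Access to the function).** Steps 1 and 2 are global optimization problems over $\mathcal X$, as is the choice of coefficients in (2). We do not claim that they are tractable for every $f$. Nonnegative lower estimates of $a_{ij}$ and any admissible $\alpha',\beta'_i$ still give a valid bound.

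Function evaluations suffice when $\mathcal X$ is a bounded box with the $L_\rho$-norm and $f$ has a known Lipschitz constant. Replace $f$ by a function that is constant on the cells of a grid and uniformly within $\delta$ of $f$, keeping $\mathbb D$ fixed. This changes the radius by at most $\delta$. Steps 1 and 2 then reduce to distances from boxes and a linear program. Running the algorithm for the new function and adding $\delta$ gives a valid bound of at most $C_\rho(\log N)^{4-1/\rho}(\operatorname{rad}(\theta)+\delta)$. The size of the grid is exponential in $d$.

## 7. Iterative predictions for stochastic dynamical systems

Consider $x_{t+1}=f(x_t,\omega_t)$ under the $L_\rho$-norm, with i.i.d. noise $\omega_t\sim\mathbb P_\omega$ independent of $x_0$. Assume that $x_0$ and the noise have finite $\rho$-th moments. The scheme of [7] sets $\hat{\mathbb P}_{x_{t+1}}=f\#\Delta_t\#(\hat{\mathbb P}_{x_t}\times\mathbb P_\omega)$ for quantization maps $\Delta_t$.

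Suppose that $\mathbb W_\rho(\mathbb P_{x_t},\hat{\mathbb P}_{x_t})\le\theta_t$. Using the same noise on both sides shows that $\mathbb P_{x_t}\times\mathbb P_\omega\in\mathbb B_{\theta_t}(\hat{\mathbb P}_{x_t}\times\mathbb P_\omega)$. Hence any relay bound for this ball, with $\mathbb D=\hat{\mathbb P}_{x_{t+1}}$, is a valid choice of $\theta_{t+1}$. Theorem 6.1 applies to each step with $\theta_t>0$ separately. It does not assert that the accumulated radius is tight after several steps.

## 8. Conclusion and future directions

Relaying mass through the atoms of the center reduces the worst-case loss in propagating a Wasserstein ball from a power of $N$, for $\rho>1$, to a power of $\log N$. The best exponent of the logarithm in Theorem 5.2 lies between $1/(2\rho)$ and $4-1/\rho$, and we leave its value open. The constants in our analysis are large, although they do not enter the algorithm. We have not evaluated the method numerically. Doing so at scale would call for sparser versions of (5).

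## Appendix A. Proofs

### A.1. Proof of Theorem 5.1

We first show how to remove a common background from two measures.

**Lemma A.1.** *For $\mu,\nu\in\mathcal P_\rho(\mathbb R^q)$ and $K\ge0$,*
$$
\big((1+K)^{1/\rho}-K^{1/\rho}\big)\,\mathbb W_\rho(\mu,\nu)\le\mathbb W_\rho\big(\mu+K\nu,(1+K)\nu\big).
$$

*Proof.* By (1) and the triangle inequality,
$$
(1+K)^{1/\rho}\mathbb W_\rho(\mu,\nu)\le\mathbb W_\rho(\mu+K\mu,\mu+K\nu)+\mathbb W_\rho(\mu+K\nu,(1+K)\nu).
$$
The first term on the right is at most $K^{1/\rho}\mathbb W_\rho(\mu,\nu)$, which is finite. ∎

Now let $\mathbb Q\in\mathbb B_\theta(\mathbb P)$. Since $\mathbb W_\rho(\mathbb Q,\hat{\mathbb P})\le r$, there is a random pair $(I,\xi)$ with $I\sim p$, $\xi\sim\mathbb Q$ and $\mathbb E\|\xi-x_I\|^\rho\le r^\rho$. By (3), $\mathbb E\,g_{I,v}(\xi)\le S_v$ for every $v$. The case $v=0$ shows in particular that $f\#\mathbb Q$ has finite $\rho$-th moment.

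Draw the relay list for $(I,\xi)$ and form the measure
$$
\mathbb E\Big[\sum_{s=1}^n\delta_{(y_{u_{s-1}},\,y_{u_s})}+\delta_{(y_{u_n},\,f(\xi))}\Big].
$$
Its transport cost is at most $S_0$. Its marginals are $\mathbb D+\zeta$ and $f\#\mathbb Q+\zeta$, where
$$
\zeta=\sum_{v\in[N]}\mathbb E[g_{I,v}(\xi)]\,\delta_{y_v}\le K\mathbb D .
$$
Adding $K\mathbb D-\zeta$ to both marginals gives $\mathbb W_\rho(f\#\mathbb Q+K\mathbb D,(1+K)\mathbb D)^\rho\le S_0$. Lemma A.1 then yields (4). ∎

### A.2. Proof of Theorems 5.2 and 6.1

We need two elementary lemmas and a routing proposition.

**Lemma A.2.** *If $\operatorname{rad}(\theta)<\infty$, then $\operatorname{rad}(5\theta)\le2\rho\,5^\rho\operatorname{rad}(\theta)$.*

*Proof.* Let $\mathbb Q\in\mathbb B_{5\theta}(\mathbb P)$ and $K=5^\rho-1$. By (1), the mixture $\mathbb Q'=(\mathbb Q+K\mathbb P)/(1+K)$ lies in $\mathbb B_\theta(\mathbb P)$. Thus $f\#\mathbb Q'$, and hence $f\#\mathbb Q$, has finite $\rho$-th moment. The triangle inequality through $f\#\mathbb Q+Kf\#\mathbb P$ gives
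$$
\mathbb W_\rho(f\#\mathbb Q+K\mathbb D,(1+K)\mathbb D)\le K^{1/\rho}\mathbb W_\rho(\mathbb D,f\#\mathbb P)+5\,\mathbb W_\rho(f\#\mathbb Q',\mathbb D)\le10\operatorname{rad}(\theta).
$$
Apply Lemma A.1, noting that $(1+K)^{1/\rho}-K^{1/\rho}\ge5^{1-\rho}/\rho$ by concavity. ∎

**Lemma A.3.** *Let $r>0$. For $i\in[M]$, let $a_i,g_i$ be nonnegative functions on a set $\Omega$, and assume each $a_i$ vanishes somewhere. Suppose that $\sum_ip_i\mathbb Eg_i(\xi_i)\le G$ for all finitely valued random elements $\xi_i$ with $\sum_ip_i\mathbb Ea_i(\xi_i)\le r^\rho$. Then, with $\lambda=G/r^\rho$,*
$$
\sum_ip_i\sup_\Omega(g_i-\lambda a_i)\le G .
$$

*Proof.* Fix points $\xi_i\in\Omega$ and put $A=\sum_ip_ia_i(\xi_i)$ and $G'=\sum_ip_ig_i(\xi_i)$. If $A\le r^\rho$, then $G'\le G$. Otherwise, use $\xi_i$ with probability $r^\rho/A$ and a zero of $a_i$ with the remaining probability. This gives $G'r^\rho/A\le G$, that is, $G'\le\lambda A$. In both cases $G'-\lambda A\le G$. ∎

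Write $\ell(u,v)=\|y_u-y_v\|^\rho$ and $L=\lceil\log_2N\rceil$. Let $j_i$ be the index with $x_i\in\mathcal V_{j_i}$, so that $a_{ij_i}=0$. A *move* is a pair $m=(i,j)\in[M]\times J$, and its endpoints are $k_i$ and $j$. The set of affordable plans is
$$
\Gamma_r=\Big\{\gamma\in\mathbb R_{\ge0}^{[M]\times J}:\ \sum_j\gamma_{ij}=p_i\ \text{for all }i,\quad\sum_{i,j}\gamma_{ij}a_{ij}\le r^\rho\Big\}.
$$
For a plan $\gamma$, put $\mu^\gamma_j=\sum_i\gamma_{ij}$, viewed as a distribution on $[N]$.

A *chain* from $u$ to $v$ is a sequence $(u,u_1,\dots,u_n,v)$ in $[N]$, with $n\ge0$. Its relays are $u_1,\dots,u_n$, and its length is the sum of $\ell$ over consecutive entries.

A *routing* assigns to each move a finitely supported random chain between its endpoints. Its worst-case length is $\max_{\gamma\in\Gamma_r}\sum_m\gamma_m\mathbb E[\text{length of the chain of }m]$. Its worst-case load on $v$ is defined in the same way, using the number of relays equal to $v$.

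**Proposition A.4.** *Let $r,\eta>0$. Assume that:*

*(a) $\sum_ip_i\,\ell(k_i,j_i)\le\eta$;*

*(b) for each $\gamma\in\Gamma_r$, there is a random pair $(k,j)$ with $k\sim\pi$, $j\sim\mu^\gamma$ and $\mathbb E\,\ell(k,j)\le\eta$.*

*Then some routing has worst-case length at most $C_\rho L^{4\rho-1}\eta$ and worst-case load at most $\pi_v$ on every $v$.*

We prove this in Appendix A.3 and first deduce the theorems from it.

*Validity.* Decompose each optimal flow in (5) into paths and cycles, and discard the cycles. For anchor $i$ and $x\in\mathcal V_j$, use the relays of a random path of $F^{ij}$.

The last hop satisfies $\|f(x)-y_{u_n}\|^\rho\le2^{\rho-1}(\ell(u_n,j)+e(x))$. Therefore
$$
g_{i,0}(x)\le2^{\rho-1}\big(F^{ij}_0+e(x)\big),\qquad g_{i,v}(x)\le F^{ij}_v\quad(v\in[N]).
$$
Since $a_{ij}\le\|x-x_i\|^\rho$, condition (3) holds with $S_0=2^{\rho-1}(S^\star+S')$ and $K\le1$. The denominator in (4) is nonincreasing in $K$, so $\operatorname{rad}(\theta)\le\mathcal W\le\overline{\mathcal W}$.

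*Tightness.* Adaptedness gives $0<r\le2\theta$. Fix any $\eta>(2\operatorname{rad}(5\theta))^\rho$, which is possible by Lemma A.2. For $x\in\mathcal V_j$ and every $k$,
$$
\|y_j-y_k\|\le2\|f(x)-y_k\|. \tag{6}
$$
Since $\hat{\mathbb P}\in\mathbb B_\theta(\mathbb P)$, adaptedness and (6) give (a).

For (b), take $\gamma\in\Gamma_r$ and choose $x_{ij}\in\mathcal V_j$ with $\|x_{ij}-x_i\|^\rho\le a_{ij}+r^\rho$. The distribution $\mathbb Q=\sum_{i,j}\gamma_{ij}\delta_{x_{ij}}$ satisfies $\mathbb W_\rho(\mathbb Q,\mathbb P)\le2r+\hat\theta\le5\theta$. Hence we can couple $(i,j)\sim\gamma$ with $k\sim\pi$ so that $\mathbb E\|f(x_{ij})-y_k\|^\rho\le\operatorname{rad}(5\theta)^\rho$. Now (6) gives (b).

Take the routing of Proposition A.4, and let $F^{ij}$ record the expected number of traversals of each arc. Linear programming duality gives, for each $v$,
$$
\max_{\gamma\in\Gamma_r}\sum_{i,j}\gamma_{ij}F_v^{ij}=\min\Big\{\alpha r^\rho+\sum_ip_i\beta_i:\ \alpha\ge0,\ F^{ij}_v\le\alpha a_{ij}+\beta_i\text{ for all }i,j\Big\}.
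$$
Here $\beta_i\ge0$ automatically, because $a_{ij_i}=0$. These flows are thus feasible in (5), and $S^\star\le C_\rho L^{4\rho-1}\eta$.

It remains to bound $S'$. Every $\mathbb Q\in\mathbb B_r(\hat{\mathbb P})$ lies in $\mathbb B_{3\theta}(\mathbb P)$, so $\int e\,d\mathbb Q\le\mathbb W_\rho(f\#\mathbb Q,\mathbb D)^\rho\le\eta$. Apply Lemma A.3 with $g_i=e$ and $a_i=\|\cdot-x_i\|^\rho$. It shows that the infimum in Step 2 is at most $2\eta$, so $S'\le4\eta$.

Altogether $\overline{\mathcal W}^\rho\le C_\rho L^{4\rho-1}\eta$. Let $\eta$ decrease to $(2\operatorname{rad}(5\theta))^\rho$ and apply Lemma A.2. ∎

### A.3. Proof of Proposition A.4

We use Bourgain's theorem in the following form ([4]; see [18, Section 15.7]). There is a universal constant $c_B$ such that, for every pseudometric $D$ on $N\ge2$ points, some random real function $\varphi$ is always $1$-Lipschitz for $D$ and satisfies
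$$
D(u,v)\le c_BL\;\mathbb E|\varphi(u)-\varphi(v)|\qquad\text{for all }u,v. \tag{7}
$$

For *tolls* $t\in\mathbb R^N_{\ge0}$, let $d_t(u,v)$ be the minimum, over chains from $u$ to $v$, of the length plus the tolls of the relays. The endpoints pay no toll. A chain with distinct relays attains the minimum. The function $d_t$ is symmetric and vanishes on the diagonal, and it is continuous and nondecreasing in $t$.

For a move $m=(i,j)$, write $d_t(m)=d_t(k_i,j)$. Set $B=2^{\rho-1}(2c_BL+1)$.

The first lemma shows that cancellation between moves hides at most a logarithmic factor.

**Lemma A.5.** *For all $\gamma\in\Gamma_r$ and $t\ge0$, we have $\sum_m\gamma_md_t(m)\le B(\eta+\pi\cdot t)$.*

*Proof.* Let $D$ be the shortest-path pseudometric on $[N]$ for the edge weights $\min_z\{\ell(u,z)+t_z+\ell(z,v)\}$. Taking $z=u$ gives
$$
D(u,v)\le\ell(u,v)+t_u. \tag{8}
$$
Also $d_t\le2^{\rho-1}D$. To see this, take a path $v_0,\dots,v_n$ whose edges have minimizers $z_1,\dots,z_n$. Use the chain $(v_0,z_1,\dots,z_n,v_n)$ and the inequality $\ell(z_s,z_{s+1})\le2^{\rho-1}(\ell(z_s,v_s)+\ell(v_s,z_{s+1}))$.

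Let $\varphi$ be $1$-Lipschitz for $D$. By (b) and (8), every $\gamma'\in\Gamma_r$ satisfies $|\varphi\cdot(\mu^{\gamma'}-\pi)|\le\eta+\pi\cdot t$.

Define $\gamma^+$ by transferring the mass $\gamma_{ij}$ to $(i,j_i)$ whenever $\varphi(j)\le\varphi(j_i)$. Define $\gamma^-$ by doing so whenever $\varphi(j)\ge\varphi(j_i)$. Both plans lie in $\Gamma_r$, since $a_{ij_i}=0$. Consequently
$$
\sum_{i,j}\gamma_{ij}|\varphi(j)-\varphi(j_i)|=\varphi\cdot(\mu^{\gamma^+}-\mu^{\gamma^-})\le2(\eta+\pi\cdot t).
$$
By (7), $\sum_{i,j}\gamma_{ij}D(j_i,j)\le2c_BL(\eta+\pi\cdot t)$. By (a) and (8), $\sum_ip_iD(k_i,j_i)\le\eta+\pi\cdot t$. Add these inequalities, then use the triangle inequality and $d_t\le2^{\rho-1}D$. ∎

We will sum such estimates over many toll vectors, so the additive term $\eta$ must be removed. We do this by giving each move an allowance.

**Lemma A.6.** *There are numbers $h_m\ge0$ such that, for all $\gamma\in\Gamma_r$ and $t\ge0$,*
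$$
\sum_m\gamma_mh_m\le6B\eta,\qquad\sum_m\gamma_m\big(d_t(m)-h_m\big)_+\le3B\,\pi\cdot t .
$$

*Proof.* Put $\lambda=3B\eta/r^\rho$ and define
$$
b_i(t)=\max_{j\in J}\big(d_t(k_i,j)-\lambda a_{ij}\big)\ge0,\qquad\Phi(t)=\sum_ip_ib_i(t).
$$
By Lemmas A.5 and A.3, $\Phi\le3B\eta$ on the compact set $\{t\ge0:\pi\cdot t\le2\eta\}$. Let $t^*$ maximize $\Phi(t)-3B\,\pi\cdot t$ on that set. Comparison with $t=0$ gives $\pi\cdot t^*\le\eta$.

Set $h_{(i,j)}=\lambda a_{ij}+b_i(t^*)$. Then $\sum_m\gamma_mh_m\le\lambda r^\rho+\Phi(t^*)\le6B\eta$.

If $\pi\cdot t>\eta$, the second inequality follows from Lemma A.5. If $\pi\cdot t\le\eta$, then $t^*+t$ is feasible, so $\Phi(t^*+t)-\Phi(t^*)\le3B\,\pi\cdot t$. Monotonicity in the tolls gives, for every $j\in J$,
$$
b_i(t^*+t)-b_i(t^*)\ge\big(d_t(k_i,j)-h_{(i,j)}\big)_+ .
$$
Multiply by $\gamma_{ij}$ and sum. ∎

Next we control any one weighted sum of the worst-case loads. Put
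$$
T=\lceil2^{17}BL^3\rceil,\qquad\bar S=288\,(2T)^{\rho-1}BL^2\eta .
$$
Since $B\le C_\rho L$, we have $\bar S\le C_\rho L^{4\rho-1}\eta$.

**Lemma A.7.** *For every $w\ge0$ with $\pi\cdot w=\eta$, there is a routing of worst-case length at most $\bar S$ whose worst-case loads $\Lambda_v$ satisfy $w\cdot\Lambda\le\eta/2$.*

*Proof.* **Step 1: classes.** The *class* $H_m$ of a move is the least number in $\{2^a:a\in\mathbb Z\}$ that is at least $h_m+d_w(m)+\eta$. By Lemmas A.5 and A.6,
$$
\sum_m\gamma_mH_m\le2(6B+2B+1)\eta\le18B\eta\qquad(\gamma\in\Gamma_r). \tag{9}
$$
Call $v$ *light* for class $H$ if $w_v<2^{1-L}H$. Put $w^H_v=0$ for light $v$, and $w_v^H=\min(w_v,2H)$ otherwise.

The classes with $2H\le w_v$ contribute at most $2w_v$ to $\sum_Hw^H_v$. At most $L$ classes satisfy $w_v<2H\le2^Lw_v$, and $v$ is light for all larger ones. Hence
$$
\sum_Hw^H_v\le(L+2)w_v\le3Lw_v. \tag{10}
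$$

**Step 2: graphs and hubs.** Fix a class $H$. For $s=0,\dots,L$, let $G_s$ be the graph on $[N]$ in which $u$ and $v$ are adjacent when $d_{2^sw^H}(u,v)<2H$. Each vertex is adjacent to itself, and $G_0\supseteq\dots\supseteq G_L$. The endpoints of every move of class $H$ are adjacent in $G_0$, because $w^H\le w$.

Represent each edge of $G_s$ by a minimizing chain with distinct relays. This chain has length less than $2H$, and its relays have total $w^H$-weight less than $2^{1-s}H$. In particular, each relay $v$ is light or satisfies $w^H_v=w_v$. For $s=L$, every relay is light.

Let $\operatorname{dist}_s$ be the graph distance in $G_s$, infinite between components. Define probability vectors
$$
\nu^s_u(z)=2^{-\operatorname{dist}_s(u,z)}\Big/\sum_{z'}2^{-\operatorname{dist}_s(u,z')} .
$$
The denominator is at least $1$, so the set $\{z:\operatorname{dist}_s(u,z)>L\}$ has probability at most $N2^{-L-1}\le\frac12$. Let $\bar\nu^s_u$ be $\nu^s_u$ conditioned on $\operatorname{dist}_s(u,z)\le L$. For $u,v$ in the same component, the triangle inequality gives
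$$
\bar\nu^s_u\le2\nu^s_u\le2\cdot4^{\operatorname{dist}_s(u,v)}\,\nu^s_v. \tag{11}
$$

**Step 3: walks.** Let $m$ have class $H$ and endpoints $k,j$. Let $s_m$ be the largest $s$ for which $k$ and $j$ are adjacent in $G_s$. If $s_m=L$, the walk of $m$ is this single edge of $G_L$.

Otherwise, draw independent hubs $z_s\sim\bar\nu^s_k$ for $s_m\le s\le L$ and $z_s'\sim\bar\nu^s_j$ for $s_m<s\le L$. Put $z'_{s_m}=z_{s_m}$. The walk visits
$$
k,\ z_L,\ z_{L-1},\ \dots,\ z_{s_m},\ z'_{s_m+1},\ \dots,\ z'_L,\ j .
$$
Its first and last legs are shortest paths in $G_L$, with at most $L$ edges each.

Every other leg joins a hub $z$ of some level $s$ to a hub $\tilde z$ of level $s-1$. It follows a shortest path in $G_{s-1}$ that is fixed in advance for the triple $(s,z,\tilde z)$. We call this path a *segment*. A segment used with positive probability has at most $2L+1\le3L$ edges, and we consider only such segments. The whole walk has at most $8L^2$ edges.

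Replace each edge by its chain, and call the relays of these chains *candidates*. The vertices at which consecutive chains meet are *junctions*. They do not count as candidates.

**Step 4: traffic on a segment.** Fix a segment $\sigma=(s,z,\tilde z)$ of class $H$, and put
$$
\psi_u=256\,\nu^s_u(z)\,\nu^{s-1}_u(\tilde z).
$$
For a move $m$ of class $H$, let $\phi_m$ be its expected number of uses of $\sigma$. This is zero unless $s>s_m$. In that case it is the sum of two probabilities, one for the hubs on the side of each endpoint.

The probability belonging to an endpoint is at most $\psi_u$ for every neighbor $u$ of that endpoint in $G_s$. Indeed, the level-$s$ hub is drawn around a vertex adjacent to $u$ in $G_s$. The level-$(s-1)$ hub is drawn around a vertex within distance $2$ of $u$ in $G_{s-1}$; this also covers the shared hub $z_{s_m}$. By (11), the two factors are at most $8\nu^s_u(z)$ and $32\nu_u^{s-1}(\tilde z)$.

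For $\kappa>0$, let $U_\kappa=\{u:\psi_u>\kappa\}$ and consider the tolls $t=2^sw^H\mathbf 1_{U_\kappa}$. Suppose that $\phi_m>2\kappa$. Then some endpoint $o$ of $m$ has all its $G_s$-neighbors in $U_\kappa$, and the other endpoint is not one of these neighbors.

Any chain from $o$ to the other endpoint therefore has a first entry that is not adjacent to $o$ in $G_s$. The relays before that entry lie in $U_\kappa$, where $t=2^sw^H$. By the definition of $G_s$, this initial part already costs at least $2H$ in length and tolls. Thus $d_t(m)\ge2H$, and $d_t(m)-h_m\ge H$. Lemma A.6 gives
$$
\sum_{m:\,H_m=H,\ \phi_m>2\kappa}\gamma_m\le\frac{3B\,2^s}{H}\sum_{u\in U_\kappa}\pi_uw^H_u .
$$
Integrating over $\kappa>0$, we obtain for every $\gamma\in\Gamma_r$
$$
\sum_{m:\,H_m=H}\gamma_m\phi_m\le\tau_\sigma:=\frac{6B\,2^s}{H}\sum_u\pi_uw_u^H\psi_u. \tag{12}
$$

**Step 5: weighted candidate load.** Let $\tilde\Lambda_v$ be the worst-case load on $v$ when all candidates are counted. We bound separately the contributions of the classes for which $v$ is light and of those for which it is not.

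A candidate that is not light lies on a segment and has $w_v=w^H_v$. The candidates of a level-$s$ segment have total $w^H$-weight at most $3L\cdot2^{2-s}H$. For fixed $s$ and $u$, the numbers $\psi_u$ sum to at most $256$ over $(z,\tilde z)$. The bound (12) is uniform in $\gamma$, so these candidates contribute to $w\cdot\tilde\Lambda$ at most
$$
\sum_H\sum_{s=1}^L\big(12L\,2^{-s}H\big)\,\frac{6B\,2^s}{H}\cdot256\;\pi\cdot w^H\le55296\,BL^3\eta ,
$$
where we used (10).

For the light contributions, note that a walk contains $v$ as a candidate at most $8L^2$ times. By (9), class $H$ carries mass at most $18B\eta/H$ under any plan. The sum of $w_v/H$ over the classes for which $v$ is light is at most $4\cdot2^{-L}\le4/N$. Summing over $v$, the light candidates contribute at most $576\,BL^2\eta$. In total,
$$
w\cdot\tilde\Lambda\le2^{16}BL^3\eta. \tag{13}
$$

**Step 6: thinning.** Number the candidates of each walk consecutively. Choose a uniformly random residue modulo $T$, and keep the candidates whose numbers have that residue. Delete the other candidates and all junctions. The resulting chains form our routing.

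Each candidate is kept with probability $1/T$. By (13), $w\cdot\Lambda\le2^{16}BL^3\eta/T\le\eta/2$.

Before deletion, the concatenated chain of $m$ has length at most $16L^2H_m$. Each new hop replaces at most $T+8L^2\le2T$ consecutive old hops. By the triangle inequality and convexity, the new length is at most $(2T)^{\rho-1}16L^2H_m$. By (9), the worst-case length is at most $\bar S$. ∎

We can now finish the proof of Proposition A.4. Let $\mathcal K\subseteq\mathbb R^N$ consist of the vectors that dominate the worst-case load vector of some routing of worst-case length at most $\bar S$. This set is nonempty by Lemma A.7. It is convex because routings can be mixed.

Suppose that $\mathcal K$ misses the open convex set $\{z:z_v<\pi_v\text{ for all }v\}$. Separation then gives a nonzero $w\ge0$ with $w\cdot z\ge w\cdot\pi$ for all $z\in\mathcal K$. Since all $\pi_v>0$, we can rescale so that $\pi\cdot w=\eta$. This contradicts Lemma A.7. ∎

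### A.4. Proof of Proposition 5.3

Put $r=\theta+\theta_d$, so that $r^\rho=\varepsilon^{\rho+1}$.

*i)* Start from $\Delta\#\mathbb P$, and move the $\lfloor\varepsilon N\rfloor$ negative midpoints nearest to $0$ to the point $\frac1{2N}$. The moved mass lies between $\varepsilon/2$ and $\varepsilon$, and it travels at most $\varepsilon$. The input cost is therefore at most $r^\rho$.

Each moved point changes its image by at least $\frac12$. Averaging the linearization inequalities over this coupling shows that the $\rho$-th power of the direct bound is at least $2^{-\rho}\varepsilon/2$. This proves i).

*ii)* Call $(k,x)$ a *crossing* if $x$ lies outside whichever of $[-\frac12,-\frac1{2N}]$ and $[\frac1{2N},\frac12)$ contains $c_k$. A crossing requires $|x-c_k|\ge|c_k|-\frac1{2N}$. Hence
$$
\mathbf 1[\text{crossing}]\le\varepsilon^{-\rho}|x-c_k|^\rho+b_k,\qquad b_k=\mathbf 1\big[\,|c_k|-\tfrac1{2N}<\varepsilon\,\big].
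$$
At most $2\lceil\varepsilon N\rceil\le4\varepsilon N$ of the $b_k$ are nonzero. So $\varepsilon^{-\rho}r^\rho+\sum_k\pi_kb_k\le5\varepsilon$.

Without a crossing, use no relays; the cost is then $|x-c_k|^\rho$. For a crossing, let $n=\lceil5\varepsilon N\rceil\le6\varepsilon N$. Relay through every $n$-th atom of $\mathbb D$ strictly between $y_k$ and $f(x)$, with a uniformly random offset.

Each atom then has load at most $1/n$. The hops have size at most $6\varepsilon$ and total size at most $1$, so their cost is at most $(6\varepsilon)^{\rho-1}$. It follows that
$$
S_v\le\frac{5\varepsilon}{n}\le\frac1N\quad(v\in[N]),\qquad S_0\le r^\rho+5\varepsilon(6\varepsilon)^{\rho-1}\le(6\varepsilon)^\rho .
$$
Thus $K\le1$ and $\mathcal W\le6\varepsilon/(2^{1/\rho}-1)\le6\rho\varepsilon/\ln2\le9\rho\varepsilon$. ∎

### A.5. Proof of Proposition 5.4

Both parts use the same construction. Given pairs $(y_k,y_k')_{k\in[N]}$ in $\mathbb R^q$, put $c_k=(4N+1)k$ and $\mathcal X=\bigcup_k\{c_k,c_k+1\}$. Define $f(c_k)=y_k$ and $f(c_k+1)=y'_k$. Let $\mathbb P$ be uniform on the $c_k$, with $\mathbb D=f\#\mathbb P$, $\theta_d=0$ and $\theta=1$.

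Moving any subset of the points $c_k$ to $c_k+1$ stays inside the ball. Conversely, a coupling of cost at most $1$ moves mass at most $1/(4N)$ between different pairs. So each $\mathbb Q\in\mathbb B_1(\mathbb P)$ satisfies
$$
f\#\mathbb Q\le\frac1N\sum_k\big((1-s_k)\delta_{y_k}+s_k\delta_{y'_k}\big)+\sigma \tag{14}
$$
for some $s_k\in[0,1]$ and some measure $\sigma$ on $f(\mathcal X)$ of mass at most $1/(4N)$.

*i)* Given a graph on $[q]$, take one pair of standard basis vectors $(e_u,e_v)$ for each orientation of each edge. Distinct basis vectors are at distance $2^{1/\rho}$. Hence
$$
\mathbb W_\rho(f\#\mathbb Q,\mathbb D)^\rho=2\max_U\big(f\#\mathbb Q(U)-\mathbb D(U)\big),
$$
where $U$ ranges over sets of basis vectors.

Let $\mathrm{mc}$ be the maximum size of a cut. Moving exactly the pairs that enter one side of a maximum cut gives the first inequality below, and (14) gives the second:
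$$
\mathrm{mc}\le\tfrac N2\operatorname{rad}(1)^\rho\le\mathrm{mc}+\tfrac14 .
$$
Taking disjoint copies of the graph makes the term $\frac14$ negligible. The claim follows from Håstad's theorem [14] that approximating $\mathrm{mc}$ within any constant factor below $17/16$ is NP-hard.

*ii)* Let $y_k$ range over $\{0,1\}^q$, and let $y'_k$ be the opposite vertex. By (14), $f\#\mathbb Q\le3\mathbb D$, so $\mathrm{KL}(f\#\mathbb Q\,\|\,\mathbb D)\le\ln3$.

On the cube, $\|y-y'\|^\rho$ is the Hamming distance. Marton's inequality [17] states that the optimal Hamming transport cost from any $\mu$ to the uniform distribution $\mathbb D$ is at most $\sqrt{q\,\mathrm{KL}(\mu\|\mathbb D)/2}$. Thus $\operatorname{rad}(1)\le q^{1/(2\rho)}$. Moving a single point shows that $\operatorname{rad}(1)>0$.

Now take any relay policy with coefficients satisfying (3), and move every $c_k$ to $c_k+1$. Each chain joins points at distance $q^{1/\rho}$. Its expected cost is at most $S_0$, and its expected number of hops is at most $1+\sum_{v\ge1}S_v\le1+K$. Hölder's inequality gives
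$$
q^{1/\rho}\le S_0^{1/\rho}(1+K)^{1-1/\rho}\le\mathcal W ,
$$
where the last step uses $(1+K)^{1/\rho}-K^{1/\rho}\le(1+K)^{1/\rho-1}$. Since $q=\log_2N$, the claim follows. ∎
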